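# A SHORT CONVERGENCE PROOF FOR BOUNDED SEQUENCES OF THE ALTERNATING SEMIPROXIMAL METHOD ON SEMIALGEBRAIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck, Sabach, and Teboulle proved that, for a semialgebraic objective satisfying their convexity and smoothness assumptions, every bounded sequence generated by their alternating semiproximal method converges to a critical point. We give a short proof of this theorem under the same hypotheses. On each sublevel set within a ball we select a point that maximizes a Moreau envelope. One chain of inequalities bounds the steps of the method by distances between the selected points, and these distances are summable because the coordinates of the points are bounded and eventually monotone. The argument uses no Kurdyka–Łojasiewicz inequality and no subgradient estimate. Its only nonelementary ingredient is the Tarski–Seidenberg theorem.

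**Key words.** alternating minimization, global convergence, Moreau envelope, proximal gradient methods, semialgebraic functions

**AMS subject classifications.** 90C26, 90C30, 65K05, 14P10

## 1. Introduction

This paper concerns an alternating scheme for nonconvex and nonsmooth problems of the form

$$
\min_{x\in\mathbb R^n,\ y\in\mathbb R^p}\ \Psi(x,y):=H(x,y)+F(x)+G(y), \tag{1}
$$

where $F$ is convex, $G$ is strongly convex, and the coupling term $H$ is smooth and convex in $y$. The motivating instance is regularized structured total least squares, in which $F$ is a regularizer and

$$
H(x,y)=\frac1{\sigma_w^2}\Big\|\Big(A+\sum_{i=1}^p y_iA_i\Big)x-b\Big\|^2,\qquad G(y)=\frac1{\sigma_e^2}\|y\|^2 .
$$

For problem (1), Beck, Sabach, and Teboulle [3] introduced the algorithm SPA, which alternates a proximal gradient step in $x$ with exact minimization in $y$. Their main result [3, Theorem 13] states that, if $\Psi$ is semialgebraic and Assumptions 1 and 2 below hold, then every bounded SPA sequence converges to a critical point of $\Psi$.

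The difficulty is that the decrease of $\Psi$ only makes the *squares* of the step lengths summable. The usual way to remove the squares is the Kurdyka–Łojasiewicz (KL) inequality, which is a substantial theorem in its own right and must then be combined with a further convergence argument.

Our aim is to remove the squares directly. Writing $z^k=(x^k,y^k)$, we construct a bounded sequence $\{w^k\}$ with eventually monotone coordinates such that

$$
\|z^{k+2}-z^{k+1}\|\le C\,\|w^{k+2}-w^k\|\qquad (k\ge1).
$$

The right-hand side telescopes in each coordinate, so $\{z^k\}$ has finite length. This proves the theorem of [3] under its original hypotheses, without using any result of [3] or of KL theory.

**Outline of the paper.** Section 2 reviews earlier proofs and credits the ideas we borrow. Section 3 states the assumptions and the algorithm. Section 4 contains the proof, first for an abstract class of sequences and then for SPA. The appendix proves the few textbook facts we use, apart from the Tarski–Seidenberg theorem.

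## 2. Global convergence: Approaches and ideas

### 2.1. The KL approach

The proof in [3] checks sufficient decrease, a subgradient bound, and criticality of the limit points. It then invokes the abstract theorem of Bolte, Sabach, and Teboulle [9], which belongs to a line of work that includes [1]. That theorem rests on the nonsmooth KL inequality [6], made uniform over the set of limit points.

The most economical version of this approach known to us is due to Lewis and Tian [12], who replace subgradients by slopes. They prove a smooth KL inequality by curve selection and extend it to nonsmooth functions by stratification [12, Theorems 4.1 and 4.3]. They then make it uniform over the limit set and use a concave desingularizing function to obtain a recursion for the step lengths [12, Theorems 5.4 and 6.5]. To apply this to SPA, one must also verify their slope and continuity conditions.

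The proof below needs no stratification, desingularizing function, slope bound, analysis of the limit set, or recursion for the step lengths. Finite termination does not require a separate case.

### 2.2. Sources of the present argument

The idea of selecting an extremal point at each level, and using the finite length of the resulting curve, goes back to Kurdyka [11]. Such curves are called *talwegs*; see Bolte, Daniilidis, Ley, and Mazet [7] and Daniilidis and Drusvyatskiy [10, Theorem 4.4]. In these works the selection is governed by a gradient, subgradient, or coderivative norm. The proximal point method is also related to distances between sublevel sets, by way of the KL inequality, in [7, Corollary 4 and section 3.4].

The envelope we use is Moreau's [13]. Envelopes lying between consecutive objective values appear in Bolte and Pauwels [8] and in [12, section 7], where they are combined with the KL inequality. Our estimate for SPA is a variant of the proximal gradient inequality [4, Lemma 2.3]. As in Beck's analysis of the convex case [2], exact minimization in one block turns it into an estimate in both blocks.

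What we add is the selection of points that *maximize the envelope on sublevel sets*, and the resulting comparison (5). We are not aware of an earlier use of this argument.

## 3. Problem formulation and the algorithm

### 3.1. The problem model

The following are the hypotheses of [3]. Norms are Euclidean, and lsc means lower semicontinuous.

*Assumption 1.*

- (i) The function $F:\mathbb R^n\to(-\infty,+\infty]$ is proper, lsc, and convex.
- (ii) The function $G:\mathbb R^p\to(-\infty,+\infty]$ is proper and lsc, and $G-\frac\sigma2\|\cdot\|^2$ is convex for some $\sigma>0$.
- (iii) The function $H:\mathbb R^n\times\mathbb R^p\to\mathbb R$ is continuously differentiable, and convex in $y$ for each $x$.

*Assumption 2.*

- (i) For each $y$, the map $\nabla_xH(\cdot,y)$ is $L_1(y)$-Lipschitz on $\mathbb R^n$. On each compact set, $L_1$ is bounded above and bounded away from zero.
- (ii) On each bounded set, $\nabla H$ is Lipschitz.
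- (iii) The function $\Psi$ is bounded below.

### 3.2. The algorithm SPA

Given any $z^0=(x^0,y^0)$, for $k=0,1,\dots$ put $L_k:=L_1(y^k)$ and

$$
\ell_k(x):=\langle\nabla_xH(z^k),x-x^k\rangle+\frac{L_k}2\|x-x^k\|^2 ,
$$

and compute

$$
x^{k+1}=\operatorname*{argmin}_x\,\{F(x)+\ell_k(x)\},\qquad
y^{k+1}=\operatorname*{argmin}_y\,\{G(y)+H(x^{k+1},y)\}. \tag{2}
$$

The first update is the proximal gradient step $x^{k+1}=\operatorname{prox}_{F/L_k}(x^k-\nabla_xH(z^k)/L_k)$. Both objectives in (2) are proper, lsc, and strongly convex, with moduli $L_k$ and $\sigma$, respectively. Hence the iterates are well defined, and $\Psi(z^k)$ is finite for $k\ge1$.

## 4. The analysis framework and convergence results

### 4.1. An abstract convergence result

We need two standard facts about semialgebraic sets. The first is the Tarski–Seidenberg theorem [5, Proposition 2.2.4]. The second is a weak form of the monotonicity theorem [14, Chapter 3], which we derive from the first in Appendix A.2. Intervals may be single points.

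**PROPOSITION 1.**

- (i) *A set defined from semialgebraic sets by finitely many Boolean operations and quantifiers over real variables is semialgebraic.*
- (ii) *If $I$ is an interval and $g:I\to\mathbb R$ is semialgebraic, then $I$ can be partitioned into finitely many intervals on each of which $g$ is monotone.*

The next definition keeps the usual sufficient decrease condition. In place of a subgradient bound, it asks that each step lower the objective at least to the optimal value of a proximal subproblem.

**DEFINITION 2.** *Let $\varphi:\mathbb R^d\to(-\infty,+\infty]$ and $K\subset\mathbb R^d$. A sequence $\{z^k\}_{k\ge1}$ in $K\cap\operatorname{dom}\varphi$ is a* prox-like descent sequence *for $\varphi$ on $K$ if there are $\alpha,\beta>0$ such that, for all $k\ge1$,*

- (D1) $\ \alpha\|z^{k+1}-z^k\|^2\le\varphi(z^k)-\varphi(z^{k+1})$;
- (D2) $\ \varphi(z^{k+1})\le\varphi(u)+\beta\|u-z^k\|^2$ *for all $u\in K$.*

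**THEOREM 3.** *Let $\varphi:\mathbb R^d\to(-\infty,+\infty]$ be proper, lsc, and semialgebraic, and let $K$ be a closed ball. Every prox-like descent sequence for $\varphi$ on $K$ satisfies $\sum_k\|z^{k+1}-z^k\|<\infty$, and hence converges. If the limit lies in the interior of $K$, it is a critical point of $\varphi$.*

*Proof.* Put $t_k:=\varphi(z^k)$. By (D1), the sequence $\{t_k\}$ is nonincreasing.

*Step 1. The comparison points.* Since $\varphi$ is lsc and $K$ is compact and meets $\operatorname{dom}\varphi$, the minimum $m:=\min_K\varphi$ is finite and attained. The envelope

$$
e(z):=\inf_{u\in K\cap\operatorname{dom}\varphi}\big\{\varphi(u)+\beta\|u-z\|^2\big\}
$$

is therefore finite. As an infimum of continuous functions, it is upper semicontinuous.

For $t\ge m$, the set $S_t:=\{z\in K:\varphi(z)\le t\}$ is nonempty and compact, and hence so is the set of maximizers of $e$ over $S_t$. Let $\gamma(t)$ be the lexicographically smallest maximizer, found by minimizing the first coordinate, then the second, and so on. Put $w^k:=\gamma(t_k)\in K$. Since $z^k\in S_{t_k}$, we have

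$$
\varphi(w^k)\le t_k\qquad\text{and}\qquad e(z^k)\le e(w^k). \tag{3}
$$

By Proposition 1(i), $e$ is semialgebraic. So is $\gamma$, because $w=\gamma(t)$ means that $w\in S_t$ and that every $v\in S_t$ satisfies either $e(v)<e(w)$, or $e(v)=e(w)$ and $w\le_{\rm lex}v$.

By Proposition 1(ii), $[m,\infty)$ splits into finitely many intervals on each of which every coordinate of $\gamma$ is monotone. The monotone sequence $\{t_k\}$ eventually stays in one of these intervals. Thus each coordinate of $\{w^k\}$ is bounded and eventually monotone, which gives

$$
\sum_{k\ge1}\|w^{k+1}-w^k\|<\infty. \tag{4}
$$

*Step 2. Finite length.* Using (D2), then (3), then the definition of $e$ with $u=w^{k+2}$, and then (3) again, we get

$$
t_{k+1}\le e(z^k)\le e(w^k)\le\varphi(w^{k+2})+\beta\|w^{k+2}-w^k\|^2\le t_{k+2}+\beta\|w^{k+2}-w^k\|^2 .
$$

Together with (D1), this yields

$$
\alpha\|z^{k+2}-z^{k+1}\|^2\ \le\ t_{k+1}-t_{k+2}\ \le\ \beta\|w^{k+2}-w^k\|^2 . \tag{5}
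$$

Take square roots and sum over $k$. By (4) and the triangle inequality, $\sum_k\|z^{k+1}-z^k\|<\infty$, so $z^k$ converges to some $z^*\in K$.

*Step 3. Criticality.* Let $k\to\infty$ in (D2). Lower semicontinuity gives

$$
\varphi(z^*)\le\varphi(u)+\beta\|u-z^*\|^2\qquad\forall\,u\in K .
$$

In particular, $\varphi(z^*)$ is finite. If $z^*$ is interior to $K$, then $\liminf_{u\to z^*}(\varphi(u)-\varphi(z^*))/\|u-z^*\|\ge0$. Thus $0$ is a Fréchet subgradient of $\varphi$ at $z^*$, and $z^*$ is critical (see Appendix A.1). $\square$

### 4.2. Convergence of SPA

Both conditions of Definition 2 will follow from a single inequality. We obtain it from three elementary estimates, whose short proofs are in Appendix A.1.

**LEMMA 4.** *Let $h:\mathbb R^d\to\mathbb R$ be continuously differentiable, and let $g:\mathbb R^d\to(-\infty,+\infty]$ be proper and convex.*

- (i) *If $\nabla h$ is $L$-Lipschitz on a convex set containing $u$ and $v$, then $|h(u)-h(v)-\langle\nabla h(v),u-v\rangle|\le\frac L2\|u-v\|^2$.*
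- (ii) *If $g$ is $\mu$-strongly convex and $v$ minimizes $g$, then $g(v)+\frac\mu2\|u-v\|^2\le g(u)$ for all $u$.*
- (iii) *If $v$ minimizes $g+h$, then $g(v)\le g(u)+\langle\nabla h(v),u-v\rangle$ for all $u$.*

We can now prove [3, Theorem 13].

**THEOREM 5** (global convergence). *Let Assumptions 1 and 2 hold, and let $\Psi$ be semialgebraic. Then every bounded sequence $\{z^k\}$ generated by SPA has finite length and converges to a critical point of $\Psi$.*

*Proof.* Choose a closed ball $K$ whose interior contains the closure of $\{z^k\}$. By Assumption 2, $\nabla H$ is $M$-Lipschitz on $K$ for some $M$, and there are constants with $0<\underline L\le L_k\le\overline L$ for all $k$.

*Step 1. One inequality.* Fix $k\ge1$ and $z=(x,y)\in K$, and write $q:=\nabla_yH(z^k)$. Then

$$
\begin{aligned}
G(y^{k+1})+H(z^{k+1})+\tfrac\sigma2\|y^k-y^{k+1}\|^2&\le G(y^k)+H(x^{k+1},y^k),\\
F(x^{k+1})+\ell_k(x^{k+1})+\tfrac{L_k}2\|x-x^{k+1}\|^2&\le F(x)+\ell_k(x),\\
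G(y^k)&\le G(y)+\langle q,y-y^k\rangle,\\
H(x^{k+1},y^k)&\le H(z^k)+\ell_k(x^{k+1}),\\
H(z^k)+\ell_k(x)+\langle q,y-y^k\rangle&\le H(z)+\tfrac{M+L_k}2\|z-z^k\|^2 .
\end{aligned}
$$

The first two lines are Lemma 4(ii) for the two minimizations in (2). The third is Lemma 4(iii), since $k\ge1$ and so $y^k$ minimizes $G+H(x^k,\cdot)$. The fourth is Lemma 4(i) for $H(\cdot,y^k)$. The fifth is Lemma 4(i) for $H$ on $K$, together with $\|x-x^k\|\le\|z-z^k\|$.

Adding the five lines and cancelling the common terms, all of which are finite, we obtain

$$
\Psi(z^{k+1})+\frac{L_k}2\|x-x^{k+1}\|^2+\frac\sigma2\|y^k-y^{k+1}\|^2\le\Psi(z)+\frac{M+L_k}2\|z-z^k\|^2 . \tag{6}
$$

*Step 2. Conclusion.* Setting $z=z^k$ in (6) gives (D1) with $\alpha=\frac12\min\{\underline L,\sigma\}$. Dropping the two squares on the left of (6) gives (D2) with $\beta=\frac12(M+\overline L)$. The function $\Psi$ is proper, lsc, and semialgebraic, and all limit points of $\{z^k\}$ are interior to $K$. Theorem 3 now gives the result. $\square$

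*Remark 6.* As in [3], only the sum $\Psi$ has to be semialgebraic, and not $F$, $G$, $H$, or $L_1$ separately. This is because $\gamma$ is built from $\Psi$, $K$, and $\beta$ alone. Assumption 2(iii) was not used.

*Remark 7.* Proposition 1 holds for definable sets and functions in any o-minimal expansion of the real field [14]. Theorems 3 and 5 therefore hold in that setting with the same proofs. We make no claim for general KL functions, and we do not treat the convergence rates mentioned in [3, Remark 10]. Neither is part of [3, Theorem 13].

## Appendix A. Background material

### A.1. Nonsmooth calculus

A vector $\xi$ is a *Fréchet subgradient* of $\varphi$ at $z\in\operatorname{dom}\varphi$ if

$$
\liminf_{u\to z,\ u\ne z}\frac{\varphi(u)-\varphi(z)-\langle\xi,u-z\rangle}{\|u-z\|}\ge0 .
$$

The *limiting subdifferential* $\partial\varphi(z)$ consists of all limits of Fréchet subgradients at points $z_j\to z$ with $\varphi(z_j)\to\varphi(z)$. Taking $z_j=z$ shows that it contains every Fréchet subgradient at $z$. As in [3], the point $z$ is *critical* if $0\in\partial\varphi(z)$.

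*Proof of Lemma 4.* Put $v_s:=v+s(u-v)$ for $0<s\le1$.

(i) The expression inside the absolute value equals $\int_0^1\langle\nabla h(v_s)-\nabla h(v),u-v\rangle\,ds$. The integrand is at most $sL\|u-v\|^2$ in absolute value.

(ii) We have $g(v)\le g(v_s)\le(1-s)g(v)+sg(u)-\frac\mu2s(1-s)\|u-v\|^2$. Subtract $(1-s)g(v)$, divide by $s$, and let $s\downarrow0$.

(iii) We have $g(v)+h(v)\le g(v_s)+h(v_s)\le(1-s)g(v)+sg(u)+h(v_s)$. Hence $g(v)\le g(u)+(h(v_s)-h(v))/s$, and we let $s\downarrow0$. $\square$

### A.2. Semialgebraic sets and functions

A set is *semialgebraic* if it is a finite union of sets, each given by finitely many polynomial equations and strict polynomial inequalities. A function is semialgebraic if its graph is; for an extended-valued function, the graph is taken over its domain. A nonzero polynomial in one variable has finitely many roots, so every semialgebraic subset of $\mathbb R$ is a finite union of intervals.

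The following argument is standard, and is included for completeness.

*Proof of Proposition 1(ii).* We may assume that $I$ is not a point. The graph of $g$ has empty interior, so each nonempty set in its description involves a nontrivial polynomial equation. Multiplying these polynomials and removing repeated factors, we obtain a square-free polynomial $P(t,s)\ne0$ that vanishes on the graph. Since $I$ is infinite, $P$ has positive degree in $s$. Its leading coefficient and its discriminant with respect to $s$ are nonzero polynomials in $t$.

Deleting their zeros and any endpoints from $I$ leaves finitely many open intervals. On each such interval $J$, the polynomial $P(t,\cdot)$ has constant degree and simple complex roots. Its real roots therefore form $C^1$ functions $r_1<\dots<r_N$ on $J$, with $r_j'(t)=-(\partial_tP/\partial_sP)(t,r_j(t))$. The sets

$$
\{t\in J: g(t)=r_j(t),\ r_j'(t)\ge0\},\qquad\{t\in J: g(t)=r_j(t),\ r_j'(t)<0\},\qquad 1\le j\le N,
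$$

partition $J$, and they are semialgebraic by Proposition 1(i). Each is thus a finite union of disjoint intervals, and $g$ is monotone on every one of these intervals. $\square$

## REFERENCES

Statement numbers in [7], [10], and [12] refer to the arXiv versions.

[1] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods*, Math. Program., 137 (2013), pp. 91–129.

[2] A. Beck, *On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes*, SIAM J. Optim., 25 (2015), pp. 185–209.

[3] A. Beck, S. Sabach, and M. Teboulle, *An alternating semiproximal method for nonconvex regularized structured total least squares problems*, SIAM J. Matrix Anal. Appl., 37 (2016), doi:10.1137/15M1017557.

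[4] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.

[5] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer-Verlag, Berlin, 1998.

[6] J. Bolte, A. Daniilidis, and A. Lewis, *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems*, SIAM J. Optim., 17 (2007), pp. 1205–1223.

[7] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, *Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity*, Trans. Amer. Math. Soc., 362 (2010), pp. 3319–3363; arXiv:0802.0826.

[8] J. Bolte and E. Pauwels, *Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs*, Math. Oper. Res., 41 (2016), pp. 442–465.

[9] J. Bolte, S. Sabach, and M. Teboulle, *Proximal alternating linearized minimization for nonconvex and nonsmooth problems*, Math. Program., 146 (2014), pp. 459–494.

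[10] A. Daniilidis and D. Drusvyatskiy, *Sweeping by a tame process*, arXiv:1412.8581, 2014.

[11] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier (Grenoble), 48 (1998), pp. 769–783.

[12] A. S. Lewis and T. Tian, *The complexity of first-order optimization methods from a metric perspective*, arXiv:2305.03208, 2023.

[13] J. J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, 93 (1965), pp. 273–299.

[14] L. van den Dries, *Tame Topology and O-minimal Structures*, London Math. Soc. Lecture Note Ser. 248, Cambridge University Press, Cambridge, 1998.
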